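# A Short Convergence Proof for Maximum Entropy Monte-Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Xiao, Mei, Huang, Schuurmans and Müller (2019), which bounds the probability that Maximum Entropy for Tree Search (MENTS) recommends a wrong action after $t$ simulations by $Ct\exp\{-t/(\log t)^3\}$. The idea is that a simulation needs at most one step of uniform exploration to reach an undersampled part of the tree, whatever the depth. A counting argument then shows that every leaf is sampled often, so value estimates have to be concentrated only at the leaves. The proof allows unbounded subgaussian evaluations, accounts for the growth of the search tree, and yields the stronger bound $C\exp\{-ct/\log t\}$. A two-armed example shows that the order of this exponent is optimal for MENTS.

## 1 Introduction

MENTS [1] is a Monte Carlo Tree Search algorithm that backs up softmax values and selects actions from a mixture of a Boltzmann policy and the uniform policy. Its main guarantee, Theorem 5 of [1], is that for some constant $C$ and all large $t$, the recommended action $a_t$ satisfies

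$$\mathbb P(a_t\ne a^*)\le Ct\exp\left\{-\frac{t}{(\log t)^3}\right\}.\tag{1}$$

The difficulty is circular: good estimates require many visits, and the visits depend on the estimates. Uniform exploration alone guarantees a leaf only about $t/(\log t)^H$ visits at depth $H$, which is too few for (1) when $H>3$. The Boltzmann probabilities have no fixed positive lower bound, because a subgaussian evaluation can be arbitrarily far from its mean. The original analysis therefore shows that visit frequencies track the optimal softmax policy, and passes conditional tail bounds up the tree.

In this paper we remove both steps. Call a leaf *known* once it has been sampled a prescribed number of times. We show that while some leaf is unknown, accuracy at the known leaves alone makes each simulation avoid them with probability at least of order $1/\log t$. Only a limited number of simulations can avoid the known leaves, so all leaves soon become known. The values at the root are then explicit functions of accurate sample means. The only outside result we use is the maximal inequality for nonnegative supermartingales.

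## 2 Background

### 2.1 The Planning Problem

We work under the standing assumptions of [1]: a finite horizon, deterministic transitions and rewards, and a subgaussian evaluation at the end of each episode. The action sequences from the root $s_0$ form a tree with $n$ nodes and depth at most $H$. Each internal node $s$ has $K\ge2$ actions, and action $a$ earns $r(s,a)$ and leads to the child $sa$. A *leaf* always means a terminal node of this full tree. Let $L(s)$ be the set of leaves at or below $s$, and let $g(s)$ be the total reward on the path from $s_0$ to $s$.

Evaluating a leaf $\ell$ gives a random value $\nu(\ell)$, and hence a return $X=g(\ell)+\nu(\ell)$ with mean $\mu_\ell$. For some $\sigma>0$, conditionally on everything preceding the evaluation,

$$\mathbb E\big[e^{\theta(X-\mu_\ell)}\mid\text{past}\big]\le e^{\theta^2\sigma^2/2}\qquad\text{for all }\theta\in\mathbb R.\tag{2}$$

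### 2.2 Softmax Values

Fix a temperature $\tau>0$ and write $\mathcal F_\tau(\mathbf x)=\tau\log\sum_a e^{x_a/\tau}$. The optimal softmax values are defined by

$$Q^*_{\rm sft}(s,a)=r(s,a)+V^*_{\rm sft}(sa),\qquad V^*_{\rm sft}(s)=\mathcal F_\tau\big(Q^*_{\rm sft}(s,\cdot)\big),$$

with $V^*_{\rm sft}(\ell)=\mu_\ell-g(\ell)$ at the leaves. Exponentiating and unrolling this recursion gives

$$e^{Q^*_{\rm sft}(s_0,a)/\tau}=\sum_{\ell\in L(s_0a)}e^{\mu_\ell/\tau}.\tag{3}$$

As in the proof of (1) in [1], $a^*$ denotes the root action with the largest softmax value. Let $\Delta_{\rm sft}>0$ be its lead over the second best.

The unregularized value is $Q^*(s_0,a)=\max_{\ell\in L(s_0a)}\mu_\ell$, so (3) gives $0\le Q^*_{\rm sft}(s_0,a)-Q^*(s_0,a)\le\tau(H-1)\log K$. When this bias is smaller than the gap between the two best values of $Q^*(s_0,\cdot)$, the action $a^*$ is also optimal for the unregularized problem. This is the small temperature regime of [1].

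### 2.3 The MENTS Algorithm

Each *expanded* node $s$ stores estimates $Q_{\rm sft}(s,a)$ and the number $N(s)$ of actions previously selected there, all initially zero. At the start only the root is expanded. A simulation descends from the root, and at each expanded node it draws an action from

$$\pi(a\mid s)=(1-\lambda_s)\frac{e^{Q_{\rm sft}(s,a)/\tau}}{\sum_b e^{Q_{\rm sft}(s,b)/\tau}}+\frac{\lambda_s}{K},\qquad \lambda_s=\min\left\{1,\frac{\varepsilon K}{\log(N(s)+1)}\right\}.\tag{4}$$

Here $\varepsilon>0$, and $\lambda_s=1$ when $N(s)=0$. The simulation ends at the first node that is a leaf or an unexpanded internal node. That node is evaluated, and it is expanded if it is internal. The edges of the trajectory are then updated from bottom to top:

$$Q_{\rm sft}(s,a)\leftarrow r(s,a)+\begin{cases}\text{the average evaluation of }sa,&\text{if the simulation ended at }sa,\\ \mathcal F_\tau\big(Q_{\rm sft}(sa,\cdot)\big),&\text{otherwise.}\end{cases}\tag{5}$$

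After $t$ simulations, MENTS recommends $a_t\in\arg\max_aQ_{\rm sft}(s_0,a)$.

This description makes two conventions of [1] explicit. The weight $\lambda_s$ is capped at one so that (4) is a distribution. Repeated evaluations of a leaf are averaged, as in the bandit estimator of [1] and the base case of its Theorem 4. Evaluations of internal nodes may be arbitrary real numbers.

## 3 Estimation in the Stochastic Bandit

We first show that a single-step problem already limits the rate of MENTS. We then state the one concentration bound needed for the tree. All proofs are in the appendices.

### 3.1 A Lower Bound

**Theorem 1.** *Let $H=1$ and $K=2$, with independent returns distributed as $\mathcal N(1,1)$ and $\mathcal N(0,1)$. For all $\tau,\varepsilon>0$ and all sufficiently large $t$, MENTS satisfies*

$$\mathbb P(a_t\ne a^*)\ge\exp\left\{-\frac{5\varepsilon t}{\log t}\right\}.$$

This result shows that our upper bound is sharp. It plays no part in the proof of (1).

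### 3.2 Accuracy of Known Leaves

The leaves of any tree can be viewed as the arms of one bandit. Let $\hat\mu_\ell$ be the current average return of leaf $\ell$. Fix an integer $m\ge1$ and a tolerance $\delta>0$. A leaf is *known* once it has been evaluated at least $m$ times. The search is *accurate* at a given time if $|\hat\mu_\ell-\mu_\ell|<\delta$ for every leaf known at that time.

**Lemma 1.** *With probability at least $1-2n\exp\{-m\delta^2/(2\sigma^2)\}$, the search is accurate at all times.*

## 4 Convergence of Maximum Entropy MCTS

It remains to show that all leaves become known when $m$ is of order $t/\log t$. We do this by writing the backup as a sum of positive weights.

### 4.1 The Backup as a Sum

For a child $v=sa$ of an expanded node, define

$$W(v)=\exp\big\{(g(s)+Q_{\rm sft}(s,a))/\tau\big\}.$$

The Boltzmann part of (4) selects children in proportion to $W$. By (5), an evaluated leaf has $W(\ell)=e^{\hat\mu_\ell/\tau}$, and a non-root node $v$ at which an action has been selected has $W(v)=\sum_bW(vb)$. The latter identity persists, because every simulation that changes some $W(vb)$ also refreshes $W(v)$. Hence, between simulations, every non-root node $v$ satisfies

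$$W(v)\ge e^{\hat\mu_\ell/\tau}\quad\text{for each known }\ell\in L(v),\tag{6}$$

$$W(v)=\sum_{\ell\in L(v)}e^{\hat\mu_\ell/\tau}\quad\text{if all leaves of }L(v)\text{ are known}.\tag{7}$$

### 4.2 Theoretical Analysis

Fix a budget $t\ge2$. Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest leaf means, and set

$$p=\frac1n e^{-(\mu_{\max}-\mu_{\min}+2\delta)/\tau},\qquad \eta=\min\left\{\frac1K,\frac{\varepsilon}{\log t}\right\},\qquad q=p^{H-1}\eta .$$

Since $p$ does not depend on $t$ or $m$, we have $q=\Theta(1/\log t)$. Call a simulation *useful* if it does not end at an already known leaf. The next lemma is the key step.

**Lemma 2.** *Suppose that before simulation $i\le t$ the search is accurate and some leaf is unknown. Then, conditionally on the past, simulation $i$ is useful with probability at least $q$.*

At most $nm$ simulations can be useful. Comparing this number with $qt$ gives convergence of the root values.

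**Theorem 2.** *For every $\delta>0$ and $t\ge2$, the estimates after $t$ simulations satisfy*

$$\mathbb P\Big(\max_a\big|Q_{\rm sft}(s_0,a)-Q^*_{\rm sft}(s_0,a)\big|\ge\delta\Big)\le 2n\exp\left\{-\frac{\delta^2qt}{8n\sigma^2}\right\}+2^n\exp\left\{-\frac{qt}4\right\}.$$

Taking $\delta$ to be half the gap yields the main result.

**Theorem 3.** *There are constants $C,c>0$, depending only on the planning problem, $\tau$ and $\varepsilon$, such that for all $t\ge2$,*

$$\mathbb P(a_t\ne a^*)\le C\exp\left\{-\frac{ct}{\log t}\right\}.$$

*In particular, (1) holds for all sufficiently large $t$.*

**Remark.** By (6), one accurate leaf keeps the weight of each of its ancestors away from zero, however wrong the other estimates are. Uniform exploration is therefore needed only to enter a subtree with no known leaf, and once inside, every continuation is useful. This is why the factor $1/\log t$ is paid once, and the depth affects only the constants. We have not tried to optimize those constants.

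## 5 Related Work

MENTS and the bound (1) are due to Xiao et al. [1]. Their proof combines concentration of bandit rewards, a Lipschitz bound for the Boltzmann policy, concentration of visit counts around the optimal softmax proportions, and an induction on conditional tail bounds (their Lemmas 4 and 5 and Theorems 3 and 4). We use none of these results. Dam et al. [2] extend that analysis to strongly convex regularizers, with an exponent of the same order $t/(\log t)^3$.

The closest alternative analysis is that of Painter et al. [3]. They show that a condition on the temperature is necessary for consistency, and obtain simple regret $Ce^{-kt}$ for MENTS in a model with deterministic rewards and random transitions. Their argument starts from a constant lower bound on all action probabilities. It then transfers tail bounds between the visit counts of parents and children, and proves concentration by induction over the levels. With Gaussian evaluations that lower bound is unavailable, and Theorem 1 shows that the rate $e^{-kt}$ itself fails. Their result therefore does not contain (1), while ours does not address random transitions. Our proof needs neither the constant lower bound nor tail bounds at each level. The recent exponential bound of Luong et al. [4] concerns a different search algorithm and assumes bounded rewards.

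Several ingredients are borrowed. Declaring a state known after enough samples, and counting the visits to unknown states, is the method of $E^3$ [5] and R-max [6]. The interpretation of softmax values as log partition functions is standard, and is used for tree search by Buesing et al. [7]. Lemma 1 is the usual application of Ville's inequality [8]. Theorem 1 exploits the familiar sensitivity of Boltzmann exploration to unlucky early samples; see Cesa-Bianchi et al. [9]. Our contribution is Lemma 2, which makes the counting method apply to MENTS.

## 6 Conclusion

We have derived the convergence theorem for MENTS from concentration at the leaves, a bound on a single simulation, and a count of useful simulations. The argument does not require the sampling policy to converge. It also improves the exponent from $t/(\log t)^3$ to order $t/\log t$, which is the best possible for this algorithm under subgaussian evaluations.

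## A Proofs for the Bandit

### A.1 Proof of Theorem 1

Draw the return sequences of both arms in advance. Let $E$ be the event that the first return of arm 1 is at most $-2-\tau\log t$ and every running average of arm 2 is at least $-2$. The first condition has probability $e^{-O((\log t)^2)}$. The second is independent of it and has probability at least $1-\sum_{k\ge1}e^{-2k}>1/2$.

Fix sequences in $E$. Round 1 selects arm 1 with probability $1/2$. Suppose it does, and that arm 1 is not selected again before round $i\ge2$. Then the estimate of arm 2 leads by at least $\tau\log t$, including when that estimate is still its initial value zero. With $\lambda_i=\min\{1,2\varepsilon/\log i\}$, round $i$ selects arm 2 with probability at least

$$(1-\lambda_i)\frac t{t+1}+\frac{\lambda_i}2\ \ge\ \Big(1-\frac{\lambda_i}2\Big)\frac t{t+1}\ \ge\ e^{-\lambda_i-1/t}.$$

If this happens in all of rounds $2,\dots,t$, the recommendation is wrong. Splitting the sum at $\sqrt t$ gives $\sum_{i=2}^t\lambda_i\le\sqrt t+4\varepsilon t/\log t$. Thus, for large $t$,

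$$\mathbb P(a_t\ne a^*)\ge\tfrac12\,\mathbb P(E)\,e^{-1-\sqrt t-4\varepsilon t/\log t}\ge e^{-5\varepsilon t/\log t}.\qquad\square$$

### A.2 Proof of Lemma 1

Ville's inequality [8] states that a nonnegative supermartingale with $M_0=1$ ever reaches a level $x>0$ with probability at most $1/x$.

Fix a leaf $\ell$. Let $N_i$ be the number of its evaluations in the first $i$ simulations, and let $S_i$ be the sum of the corresponding errors $X-\mu_\ell$. By (2), for each of $\theta=\pm\delta/\sigma^2$,

$$M_i=\exp\{\theta S_i-\theta^2\sigma^2N_i/2\}$$

is such a supermartingale. If $N_i\ge m$ and $|S_i|\ge\delta N_i$, then $M_i\ge\exp\{m\delta^2/(2\sigma^2)\}$ for one of the two signs. Apply Ville's inequality and sum over the signs and the leaves. $\square$

## B Proofs for the Tree

### B.1 Proof of Lemma 2

The statistics used during the descent are fixed by the past. Since $N(s)+1\le t$, the policy (4) gives every action probability at least $\eta$.

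Call a node $s$ *open* if $L(s)$ contains an unknown leaf. We show by induction on $h$ that a simulation at an expanded open node $s$ of height at most $h$ is useful with probability at least $p^{h-1}\eta$. The lemma is the case $s=s_0$.

*Case 1: some child $v$ of $s$ has no known leaf in $L(v)$.* This child is selected with probability at least $\eta$, and the simulation is then certainly useful. This case always applies when $h=1$.

*Case 2: every child $v$ of $s$ has a known leaf in $L(v)$.* Let $x$ be the total weight of the open children, and let $y$ be that of the others. At least one child is open, so accuracy together with (6) and (7) gives

$$x\ge e^{(\mu_{\min}-\delta)/\tau},\qquad y\le(n-1)\,e^{(\mu_{\max}+\delta)/\tau}.$$

The Boltzmann policy therefore selects an open child with probability $x/(x+y)\ge p$. The uniform policy does so with probability at least $1/K\ge p$. Hence their mixture does so with probability at least $p$. An open child has both known and unknown leaves below it, so it is internal and expanded. Its height is at most $h-1$, and the induction hypothesis gives the bound $p\cdot p^{h-2}\eta$. $\square$

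### B.2 Proof of Theorem 2

Take $m=\lceil qt/(4n)\rceil$, and let $I_i$ indicate that simulation $i$ is useful. At most $m$ useful simulations end at each leaf, and at most one simulation ends at each internal node. Therefore

$$\sum_{i\le t}I_i\le nm\le n+qt/4.\tag{8}$$

Let $B_i$ be the event that, before simulation $i$, the search is accurate and some leaf is unknown. This event is determined by the past, and on it Lemma 2 gives $\mathbb E[2^{-I_i}\mid\text{past}]\le1-q/2$. Conditioning successively,

$$\mathbb E\Big[\prod_{i\le t}\mathbf 1_{B_i}2^{-I_i}\Big]\le(1-q/2)^t\le e^{-qt/2}.$$

Together with (8), this gives

$$\mathbb P(B_1\cap\dots\cap B_t)\le2^{\,n+qt/4}e^{-qt/2}\le2^ne^{-qt/4}.\tag{9}$$

Now suppose that the search is accurate at all times and that some $B_i$ with $i\le t$ fails. Then after $t$ simulations every leaf is known and satisfies $|\hat\mu_\ell-\mu_\ell|<\delta$. By (3) and (7), for every action $a$,

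$$e^{(Q_{\rm sft}(s_0,a)-Q^*_{\rm sft}(s_0,a))/\tau}=\frac{\sum_{\ell\in L(s_0a)}e^{\hat\mu_\ell/\tau}}{\sum_{\ell\in L(s_0a)}e^{\mu_\ell/\tau}}\in\big(e^{-\delta/\tau},e^{\delta/\tau}\big).$$

So every root estimate has error less than $\delta$. Adding the exceptional probabilities from Lemma 1 and (9) proves the theorem. $\square$

### B.3 Proof of Theorem 3

If every root estimate has error less than $\delta=\Delta_{\rm sft}/2$, then $a_t=a^*$. For $t\ge2$ we have

$$q\ge \frac{p^{H-1}\min\{\varepsilon,(\log2)/K\}}{\log t},$$

so Theorem 2 gives the stated bound with $C=2n+2^n$ and some $c>0$. Finally, $ct/\log t\ge t/(\log t)^3$ as soon as $(\log t)^2\ge1/c$, which gives (1). $\square$
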